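\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\sany}{\sigma_{\mathrm{any}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Private Shuffled Gradient Methods\\ with Public Data, with a Corrected Noise Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Sharma, Wu and Joshi state a last-iterate bound for proximal shuffled gradient methods that add Gaussian noise and replace some private samples by public ones. We give an analysis in two short steps: an inequality for one epoch and a recursion for suffix averages. Their theorem cannot be proved exactly as printed, because its noise term is false. A quadratic example shows that noise of variance $\sigma^2$ at learning rate $\eta$ costs order $\eta d\sigma^2$, rather than $\eta^2nLd\sigma^2$. We prove the theorem with the missing term restored, and show that the coefficient of this term is optimal in every epoch, up to an absolute constant. All other terms, their constants, and the range of learning rates are retained or improved. The assumptions are weaker, and the regularizer need not be differentiable.
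\end{abstract}

\section{Introduction}

In differentially private empirical risk minimization, one seeks an approximate solution of
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ G(x)=F(x)+\psi(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is the loss on the $i$-th private sample and $\psi$ is a regularizer. Implementations commonly make $K$ passes through shuffled data, perturb every gradient, and release the last iterate.

Jiang, Sharma, Wu and Joshi~\cite{JSWJ} study a general version of this method, in which any pass may use public samples in place of private ones. Their main result, Theorem~3.7, bounds the excess risk of the last iterate.\footnote{All numbering and all statements about~\cite{JSWJ} refer to the arXiv version dated February 2026. We have not compared it with the proceedings text.} Its proof runs through eleven lemmas. It estimates private and public steps separately, differentiates the trajectory in order to apply Stein's lemma, constructs a sequence of auxiliary comparison points, and solves a convolution inequality by induction.

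\fbox{\parbox{0.97\textwidth}{\textit{How much of this machinery does the convergence bound require?}}}

\textbf{A Two-Step Proof.} An entire epoch minimizes one strongly convex function. Comparing its minimizer with a point $z$ bounds the new excess risk by $1+c$ times the excess risk at $z$, plus a telescoping term and an explicit error. We choose $z$ to be the optimum or an earlier iterate. The suffix averages of the excess risks then satisfy a first-order recursion, and multiplying it out finishes the proof.

\fbox{\parbox{0.97\textwidth}{\textit{What does the injected noise cost?}}}

\textbf{A Necessary Correction.} Our error per epoch contains a term $\eta d\sigma^2$ that is absent from~\cite{JSWJ}. This is the only respect in which our theorem is weaker than the printed one, and the printed one is false without it.

\textbf{Our Contributions:}
\begin{enumerate}
\item \textbf{A short proof.} Theorem~\ref{thm:main} is proved in Appendix~\ref{app:proof} from textbook facts about convex functions. It implies the bound of~\cite{JSWJ}, with its explicit constants, plus the missing term (Corollary~\ref{cor:source}).
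\item \textbf{Necessity of the correction.} Proposition~\ref{prop:lower} refutes the printed bound and matches each coefficient of the added term.
\item \textbf{Corrected excess risks.} With the noise levels chosen in~\cite{JSWJ}, the exponent $2/3$ in the cost of privacy becomes $1/2$ (Section~\ref{sec:public}).
\end{enumerate}

\subsection{Related Work}

\textbf{Shuffled Gradient Methods.} The closest proofs are those of Liu and Zhou~\cite{LZ} and Cai and Diakonikolas~\cite{CD}, which have neither injected noise nor public data. Our estimate of the drift within an epoch is a condensed form of the one in~\cite{LZ}, with the noise and dissimilarity terms of~\cite{JSWJ}. For $\psi=0$, a one-epoch inequality with a multiplicative error, and the resulting power of $K$, already appear in~\cite{CD}. Both papers pass to the last iterate through the auxiliary points of Zamani and Glineur~\cite{ZG}, as do Garrigos et al.~\cite{GCKP} for SGD. Recent work~\cite{CZ,LGH} allows much larger learning rates for random reshuffling with $\psi=0$. It relies on fresh uniform permutations, whereas the theorem considered here must cover every order.

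\textbf{Suffix Averages.} Comparing with an earlier iterate and shortening the average one term at a time is the method of Shamir and Zhang~\cite{SZ}; see Orabona~\cite{O} for unbounded domains. Attia et al.~\cite[Appendix~D]{ASSK} use it for smooth SGD. Chen and Zhang~\cite{CZ} use it for random reshuffling, and then close a harmonic recursion by induction. We absorb the multiplicative error into the suffix recursion itself, so neither auxiliary points nor a second recursion is needed.

\textbf{Inexact and Noisy Gradients.} We view an epoch as one step on an inexact affine model, in the spirit of Devolder, Glineur and Nesterov~\cite{DGN}. Bounding the noise against the proximal term by Young's inequality is standard in stochastic composite optimization~\cite{Lan}.

\section{Problem Formulation}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$ and let $\|\cdot\|$ be the Euclidean norm. For differentiable $\phi$, write $B_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$. As in~\cite{JSWJ}, problem~\eqref{eq:problem} is assumed to have a minimizer $x^*$. Given an initial point $x_0$, a learning rate $\eta>0$ and $K\ge1$ epochs, put
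\[
\Delta(x)=G(x)-G(x^*),\quad D=\|x_0-x^*\|,\quad h=n\eta,\quad \Lambda=1+\log K,\quad
\sany^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2 .
\]

Epoch $k$ has a permutation $\pi^{(k)}$ of $[n]$, a number $n_d^{(k)}\in\{0,\dots,n\}$ of private steps, and a noise level $\sigma_k\ge0$. We denote its losses by $g_1^{(k)},\dots,g_n^{(k)}$. For $i\le n_d^{(k)}$ we have $g_i^{(k)}=f_{\pi_i^{(k)}}$, and the others are the losses on prescribed public samples.

\section{Generalized Shuffled Gradient Framework}

Epoch $k$ of Algorithm~1 in~\cite{JSWJ} starts from $y_1=x_{k-1}$ and computes
\begin{equation}\label{eq:alg}
y_{i+1}=y_i-\eta\big(\nabla g_i^{(k)}(y_i)+\rho_i^{(k)}\big)\quad(i\in[n]),\qquad
x_k=\argmin_u\Big\{\psi(u)+\frac{\|u-y_{n+1}\|^2}{2h}\Big\}.
\end{equation}
The vectors $\rho_i^{(k)}\sim\mathcal N(0,\sigma_k^2I_d)$ are independent. The output $x_K$ is called $\mathbf x_1^{(K+1)}$ in~\cite{JSWJ}.

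We fix an arbitrary sequence of permutations and take expectations over the noise only. The permutations are chosen independently of the noise, so averaging over them covers Incremental Gradient, Shuffle Once and Random Reshuffling.

\subsection{Assumptions and Notation}

\begin{assumption}[Losses]\label{ass:loss}
Each $f_i$ is convex and $L_i$-smooth, and each $g_i^{(k)}$ is convex and $\lambda_i^{(k)}$-smooth.
\end{assumption}

\begin{assumption}[Regularizer]\label{ass:reg}
The function $\psi:\R^d\to\R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex, with $\mu\ge0$.
\end{assumption}

We write $L^*$ for a common upper bound on all the smoothness constants, and set
\[
L=\frac1n\sum_iL_i,\qquad \Lh_k=\frac1n\sum_i\lambda_i^{(k)},\qquad \Lh_k^*=\max_i\lambda_i^{(k)},\qquad \Lh=\max_k\Lh_k .
\]

\subsection{Dissimilarity Measure}

\begin{assumption}[Dissimilarity]\label{ass:dis}
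There are constants $C_i^{(k)}$, equal to zero for $0\le i\le n_d^{(k)}$, such that
\[
\Big\|\sum_{j\le i}\big(\nabla g_j^{(k)}(x)-\nabla f_{\pi_j^{(k)}}(x)\big)\Big\|\le C_i^{(k)}
\qquad\text{for all }x\in\R^d,\ i\in[n],\ k\in[K].
\]
\end{assumption}

This is Assumption~3.6 of~\cite{JSWJ}, needed only for the permutations actually used.\footnote{That assumption has an expectation inside a maximum over permutations. With $x$, the permutation and the input datasets fixed, nothing in it is random, and Lemma~D.9 of~\cite{JSWJ} also uses it pointwise.} The case $i=n$ says that $H^{(k)}=F-\frac1n\sum_ig_i^{(k)}$ is $(C_n^{(k)}/n)$-Lipschitz.

\subsection{Convergence}

\begin{theorem}[Convergence of the framework]\label{thm:main}
Let Assumptions~\ref{ass:loss}--\ref{ass:dis} hold, let $h\Lh\le1/4$, and put $c=10h^2L\Lh$. Then
\[
\E\Delta(x_K)\le K^{c}\Big(\frac{D^2}{2hK}+\sum_{k=1}^K\frac{e_k}{K+1-k}\Big),
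\]
where
\[
e_k=\underbrace{5h^2\Lh_k\sany^2}_{\text{Shuffling}}
+\underbrace{\frac{(C_n^{(k)})^2}{2n^2\mu}+\frac{5\eta^2\Lh_k^*}{n}\sum_{i<n}(C_i^{(k)})^2}_{\text{Dissimilarity}}
+\underbrace{5\eta^2nd\,\Lh_k\sigma_k^2+\eta d\sigma_k^2}_{\text{Noise}} .
\]
If $\mu=0$, we require $C_n^{(k)}=0$ for all $k$ and read $0/0$ as $0$.
\end{theorem}

\textbf{Comparison with the Printed Bound.} Jiang et al.\ assume in addition that $\psi$ is twice differentiable, that $H^{(k)}$ is $L_H^{(k)}$-smooth, and that $\mu\ge L_H^{(k)}+\beta$ for all $k$ and some $\beta>0$. For
\begin{equation}\label{eq:step}
\eta\le\frac{1}{2n\sqrt{10\,\Lambda\,\max\{L,\Lh\}\,\max_k\Lh_k^*}},
\end{equation}
their Theorem~D.14 asserts that $\E\Delta(x_K)\le U$, where
\begin{align*}
U={}&\frac{D^2}{hK}+10h^2\Lh\,\sany^2\Lambda\\
&+2\max_{s\in[K]}\sum_{k=1}^s\frac1{s+1-k}
\Big(\frac{(C_n^{(k)})^2}{2n^2\beta}+\frac{5\eta^2\Lh_k^*}{n}\sum_{i<n}(C_i^{(k)})^2+6\eta^2nd\,\Lh_k^*\sigma_k^2\Big).
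\end{align*}
Their Theorem~3.7 is the same assertion with all smoothness constants replaced by $L^*$ and absolute constants hidden.

\begin{corollary}[Corrected form of Theorems~3.7 and~D.14 of~\cite{JSWJ}]\label{cor:source}
Under Assumptions~\ref{ass:loss}--\ref{ass:dis}, if $0<\beta\le\mu$ and \eqref{eq:step} holds, then
\begin{equation}\label{eq:corrected}
\E\Delta(x_K)\le U+2\eta d\sum_{k=1}^K\frac{\sigma_k^2}{K+1-k}.
\end{equation}
\end{corollary}

\begin{proof}
Condition~\eqref{eq:step} gives $h\Lh\le1/\sqrt{40}$ and $c\Lambda\le1/4$. Hence Theorem~\ref{thm:main} applies with $K^c\le\exp(1/4)<2$. Now use $\beta\le\mu$, $\Lh_k\le\min\{\Lh,\Lh_k^*\}$ and $\sum_{m\le K}1/m\le\Lambda$, and take $s=K$ in the maximum.
\end{proof}

\textbf{Other Regularizers.} Theorem~\ref{thm:main} includes the $\ell_1$ penalty and the indicator of a closed convex set. Appendix~G of~\cite{JSWJ} treats these separately, obtains extra noise terms that do not decrease with $\eta$, and asks whether they can be reduced. Here every noise term tends to zero with $\eta$, for every $\psi$.

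\section{Private Shuffled Gradient Methods}

The term added in~\eqref{eq:corrected} is forced by an example whose risk can be computed exactly (Appendix~\ref{app:lower}).

\begin{proposition}[Cost of the noise]\label{prop:lower}
Let all private and public losses be zero, and let $\psi(x)=\frac\mu2\|x\|^2$. The following hold for all $n,d,K$ and $\eta$.
\begin{enumerate}
\item[(i)] If $\mu=\frac1{hK}$ and $\sigma_k=\sigma$ for all $k$, then $\E\Delta(x_K)\ge\frac1{15}\big(\frac{D^2}{hK}+\eta d\sigma^2\big)$.
\item[(ii)] If $\mu=\frac1{h(K+1-k)}$ for some $k\in[K]$, then $\E\Delta(x_K)\ge\frac{\eta d\sigma_k^2}{15(K+1-k)}$.
\end{enumerate}
\end{proposition}

These instances satisfy every assumption of~\cite{JSWJ}, with all smoothness constants taken to be $1$, $\beta=\mu$, and $L_H^{(k)}=C_i^{(k)}=\sany=0$. When $x_0=0$, only the noise term of $U$ remains.\footnote{Zero losses are only a convenience. For $d\ge2$, take every loss to be $\sqrt{1+t^2}$, where $t$ is the first coordinate of $x$. Its best smoothness and Lipschitz constants are $1$. The other coordinates evolve as before, so for $x_0=0$ both lower bounds hold with $d-1$ in place of $d$.}

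\textbf{The Printed Bound Is False.} In~(i), take $x_0=0$, $\sigma>0$ and $\eta=1/(nK)$. Then $\mu=1$, so the problem does not depend on $K$, and \eqref{eq:step} holds for all large $K$. We have
\[
\E\Delta(x_K)\ge\frac{\eta d\sigma^2}{15},\qquad\text{whereas}\qquad U\le\frac{12(1+\log K)}{K}\,\eta d\sigma^2 .
\]
The ratio tends to infinity, so no hidden constant repairs Theorem~3.7 or Corollary~4.1 of~\cite{JSWJ}.

\textbf{The Added Coefficients Are Optimal.} In~(ii), take $x_0=0$ and add noise only in epoch $k$. Any valid noise term $\sum_kw_k\sigma_k^2$, with weights independent of $\psi$ and of the noise levels, must therefore have $w_k\ge\eta d/(15(K+1-k))$. This matches~\eqref{eq:corrected} up to an absolute constant, at every admissible learning rate.

\textbf{Where the Term Was Lost.} The proof of Lemma~D.10 in~\cite{JSWJ} bounds the operator norm of $\partial y_{n+1}/\partial\rho_i^{(k)}$ by $n\eta^2\Lh_k^*$. This omits the leading part $-\eta I_d$, which for $i=n$ is the entire Jacobian. There is also a change of sign. With $\bar\rho=\frac1n\sum_i\rho_i^{(k)}$, the lemma bounds $\E\langle\bar\rho,x_k-z\rangle$ from above, but it is applied to the negative of this quantity. In our example the negative equals $\eta d\sigma_k^2/(1+h\mu)$.

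\section{Excess Risk with and without Public Data}\label{sec:public}

Composition over $K$ epochs leads to noise variances proportional to $K$. Theorem~\ref{thm:main} then gives the following bound (Appendix~\ref{app:risk}).

\begin{corollary}[Empirical excess risk]\label{cor:risk}
Let Assumptions~\ref{ass:loss}--\ref{ass:dis} hold and let $D,\tau>0$. Suppose that $\sigma_k^2\le\tau^2K$, $C_n^{(k)}\le C$ and $C_i^{(k)}\le\bar C$ for all $i,k$. If $K\ge L^*D\sqrt{40n/d}\,/\tau$ and $\eta=D/(K\tau\sqrt{nd\Lambda})$, then, up to an absolute constant,
\[
\E\Delta(x_K)\lesssim D\tau\sqrt{\frac{d\Lambda}{n}}+\frac{\Lambda C^2}{n^2\mu}
+\frac{L^*D^2\,(n\sany^2+\bar C^2/n)}{K^2\tau^2d}.
\]
\end{corollary}

Polynomially many epochs make the last term smaller than the first. For $(\epsilon,\delta)$-privacy with $\Gamma$-Lipschitz losses, Appendices~E.3 and~F.3 of~\cite{JSWJ} choose $\tau^2$ of order $\kappa\Gamma^2\log(1/\delta)/\epsilon^2$. The factor $\kappa$ depends on the algorithm and on the fraction $p$ of private steps:
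\begin{center}
\begin{tabular}{|l|c|}
\hline
Algorithm & $\kappa$\\ \hline
\textit{DP-ShuffleG} (no public data) & $1$\\
\textit{Priv-Pub-ShuffleG} and \textit{Pub-Priv-ShuffleG} (whole public epochs) & $p$\\
\textit{Interleaved-ShuffleG} (public steps in every epoch) & $1/((1-p)n+1)$\\ \hline
\end{tabular}
\end{center}
We take these noise levels as given. With $D$ and $\Gamma$ fixed, the cost of privacy is
\[
\widetilde O\Big(\Big(\frac{\kappa d}{n\epsilon^2}\Big)^{1/2}\Big)
\qquad\text{in place of the printed}\qquad
\widetilde O\Big(\Big(\frac{\kappa d}{n\epsilon^2}\Big)^{2/3}\Big).
\]
The ordering of the privacy terms found in~\cite{JSWJ}, which favors interleaving, is thus unchanged.

For \textit{DP-ShuffleG} and \textit{Interleaved-ShuffleG} we have $\sigma_k^2=\tau^2K$ in every epoch. Proposition~\ref{prop:lower}(i) and the AM--GM inequality then give an instance with excess risk at least $\frac2{15}D\tau\sqrt{d/n}$. For these noise levels, no choice of $\eta$ and $K$ that is independent of $\psi$ improves the exponent $1/2$.

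\section{Conclusion}

One proximal inequality and one suffix recursion give the convergence theorem of~\cite{JSWJ}, once its noise term is corrected. Our lower bounds concern guarantees that are uniform over $\psi$, at given noise levels. They leave room for sharper privacy accounting and for rates that exploit a fixed $\mu>0$. They also match the noise coefficients one epoch at a time, so they do not show that the factor $\log K$ is needed when all epochs are equally noisy.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\textbf{Roadmap.} Section~\ref{app:facts} recalls the standard inequalities that we use. Section~\ref{app:epoch} treats one epoch, and Section~\ref{app:suffix} passes to the last iterate.

\subsection{Useful Inequalities}\label{app:facts}

A convex $\lambda$-smooth function $\phi$ on $\R^d$ satisfies~\cite[Theorem~2.1.5]{N}
\begin{equation}\label{eq:smooth}
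0\le B_\phi(u,v)\le\tfrac\lambda2\|u-v\|^2,\qquad
\|\nabla\phi(u)-\nabla\phi(v)\|^2\le2\lambda B_\phi(u,v).
\end{equation}
If each $\phi_j$, $j\in[n]$, is convex and $\lambda_j$-smooth, the triangle and Cauchy--Schwarz inequalities therefore give, for every $i\in[n]$,
\begin{equation}\label{eq:sum}
\Big\|\sum_{j<i}\big(\nabla\phi_j(u)-\nabla\phi_j(v_j)\big)\Big\|^2
\le2\Big(\sum_{j=1}^n\lambda_j\Big)\sum_{j=1}^nB_{\phi_j}(u,v_j).
\end{equation}
Finally, $-\nabla F(x^*)\in\partial\psi(x^*)$ implies
\begin{equation}\label{eq:opt}
B_F(z,x^*)\le\Delta(z).
\end{equation}

\subsection{One Epoch Convergence}\label{app:epoch}

\begin{lemma}\label{lem:epoch}
Under the conditions of Theorem~\ref{thm:main}, for $k\in[K]$ and $z\in\{x^*,x_1,\dots,x_{k-1}\}$,
\[
\E\Delta(x_k)-e_k\le(1+c)\,\E\Delta(z)+\frac{\E\|x_{k-1}-z\|^2-\E\|x_k-z\|^2}{2h}.
\]
\end{lemma}

\begin{proof}
The iterates are Lipschitz functions of the noise, so they have finite second moments. The case $z=x^*$ then shows that every $\E\Delta(x_k)$ is finite, which justifies the expectations in the other cases.

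Write $x=x_{k-1}$ and $x^+=x_k$, drop the superscript $(k)$, and put
\[
\bar\rho=\frac1n\sum_i\rho_i,\qquad
R(u)=\frac1n\sum_iB_{g_i}(u,y_i)\ge0,\qquad
V=\frac1n\sum_i\lambda_i\|y_i-x\|^2 .
\]

\textbf{Part I: the proximal step.} The function $F-H-R$ is affine with gradient $v=\frac1n\sum_i\nabla g_i(y_i)$, and $y_{n+1}=x-h(v+\bar\rho)$. By~\eqref{eq:alg}, $x^+$ therefore minimizes the $(\mu+1/h)$-strongly convex function
\[
\Phi(u)=G(u)-H(u)-R(u)+\langle\bar\rho,u-x\rangle+\frac{\|u-x\|^2}{2h}.
\]
Thus $\Phi(x^+)\le\Phi(z)-\frac12(\mu+1/h)\|x^+-z\|^2$. To this we add the three inequalities
\begin{align*}
H(x^+)-H(z)&\le\frac\mu2\|x^+-z\|^2+\frac{C_n^2}{2n^2\mu},\\
-\langle\bar\rho,x^+-x\rangle&\le\frac{\|x^+-x\|^2}{4h}+h\|\bar\rho\|^2,\\
R(x^+)&\le\frac{\|x^+-x\|^2}{4h}+V .
\end{align*}
The first two follow from Young's inequality, using in the first that $H$ is $(C_n/n)$-Lipschitz. The third follows from~\eqref{eq:smooth}, from $\frac12\|x^+-y_i\|^2\le\|x^+-x\|^2+\|y_i-x\|^2$, and from $\Lh_k\le1/(4h)$. The sum is
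\begin{equation}\label{eq:prox}
\Delta(x^+)\le\Delta(z)+\frac{\|x-z\|^2-\|x^+-z\|^2}{2h}+\frac{C_n^2}{2n^2\mu}
+h\|\bar\rho\|^2+\langle\bar\rho,z-x\rangle+V-R(z).
\end{equation}
Here $h\,\E\|\bar\rho\|^2=\eta d\sigma_k^2$. Also $\E\langle\bar\rho,z-x\rangle=0$, because $z$ and $x$ are determined before epoch $k$.

\textbf{Part II: the drift.} For each $i\in[n]$, private or public,
\begin{align*}
\frac{x-y_i}{\eta}={}&\sum_{j<i}\big(\nabla g_j(y_j)-\nabla g_j(z)\big)
+\sum_{j<i}\big(\nabla g_j(z)-\nabla f_{\pi_j}(z)\big)\\
&+\sum_{j<i}\big(\nabla f_{\pi_j}(z)-\nabla f_{\pi_j}(x^*)\big)
+\sum_{j<i}\nabla f_{\pi_j}(x^*)+\sum_{j<i}\rho_j .
\end{align*}
Bound the five sums, in order, by~\eqref{eq:sum}, by Assumption~\ref{ass:dis}, by \eqref{eq:sum} and~\eqref{eq:opt}, by Cauchy--Schwarz, and by independence. This gives
\[
\E\|y_i-x\|^2\le5\eta^2\Big(2n^2\Lh_k\,\E R(z)+C_{i-1}^2+2n^2L\,\E\Delta(z)+n^2\sany^2+nd\sigma_k^2\Big).
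\]
Multiply by $\lambda_i/n$ and sum over $i$. Since $10h^2\Lh_k^2\le1$ and $10h^2L\Lh_k\le c$,
\[
\E V\le\E R(z)+c\,\E\Delta(z)+\frac{5\eta^2\Lh_k^*}{n}\sum_{i<n}C_i^2+5h^2\Lh_k\sany^2+5\eta^2nd\,\Lh_k\sigma_k^2 .
\]
Substituting this into the expectation of~\eqref{eq:prox} proves the lemma.
\end{proof}

\subsection{Convergence Across $K$ Epochs}\label{app:suffix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta_k=\E\Delta(x_k)$, and let $A_j$ be the average of $\Delta_k-e_k$ over $k=j,\dots,K$. Sum Lemma~\ref{lem:epoch} over all $k$ with $z=x^*$, and over $k>j$ with $z=x_j$. The distances telescope, and in the second sum the initial distance is zero. Hence
\[
A_1\le\frac{D^2}{2hK},\qquad A_{j+1}\le(1+c)\Delta_j\quad(1\le j<K).
\]
For $j<K$ and $m=K+1-j$, it follows that
\[
mA_j+e_j=\Delta_j+(m-1)A_{j+1}\ge\Big(m-\frac c{1+c}\Big)A_{j+1}.
\]
Equivalently,
\[
A_{j+1}\le q_m\Big(A_j+\frac{e_j}{m}\Big),\qquad q_m=1+\frac{c}{m+c(m-1)} .
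\]
Since $1\le q_m\le\exp(c/m)$, every partial product of $q_2,\dots,q_K$ is at most $\exp(c\sum_{m=2}^K1/m)\le K^c$. Unrolling the recursion from the bound on $A_1$ gives
\[
\Delta_K=A_K+e_K\le K^c\Big(\frac{D^2}{2hK}+\sum_{j=1}^K\frac{e_j}{K+1-j}\Big).\qedhere
\]
\end{proof}

\section{Private Shuffled Gradient Methods}

\subsection{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $x^*=0$, and \eqref{eq:alg} reads $x_k=\big(x_{k-1}-\eta\sum_i\rho_i^{(k)}\big)/(1+h\mu)$. The noise vectors are centered and independent, so
\[
\E\Delta(x_K)=\frac\mu2\,\E\|x_K\|^2
=\frac\mu2\Big(\frac{D^2}{(1+h\mu)^{2K}}+h\eta d\sum_{k=1}^K\frac{\sigma_k^2}{(1+h\mu)^{2(K+1-k)}}\Big).
\]
If $h\mu=1/m$, then $2(1+h\mu)^{2t}\le2\exp(2)<15$ for all $t\le m$. For~(i), take $m=K$ and keep every term. For~(ii), take $m=K+1-k$ and keep only the term of epoch $k$.
\end{proof}

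\subsection{Computing the Empirical Excess Risk}\label{app:risk}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
The chosen learning rate gives $h^2\Lambda=D^2n/(K^2\tau^2d)$, so $h^2(L^*)^2\Lambda\le1/40$. Thus Theorem~\ref{thm:main} applies with $K^c<2$. Since $5hL^*\le1$,
\[
e_k\le5h^2L^*\Big(\sany^2+\frac{\bar C^2}{n^2}\Big)+\frac{C^2}{2n^2\mu}+2\eta d\tau^2K .
\]
The weights $1/(K+1-k)$ sum to at most $\Lambda$, and $D^2/(hK)=\eta d\tau^2K\Lambda=D\tau\sqrt{d\Lambda/n}$. Substituting these values gives the claim.
\end{proof}

\end{document}
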